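# Loss of √m-Consistency in Maximum Likelihood Estimation of Forward Camera Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ point correspondences with Gaussian noise in one image, eliminating the depths from the likelihood leaves a sum of squared point-to-epipolar-line distances. Zeng *et al.* approach its minimizer, the maximum likelihood (ML) estimator, by one Gauss-Newton (GN) step from a $\sqrt m$-consistent closed-form solution. In this paper, we ask what happens when the epipole lies among the feature points, as it does in forward motion. Under a mild condition, the ML estimator is $\sqrt m$-consistent if and only if the inverse squared distance from a feature to the epipole is integrable. For features with a positive density at the epipole, its exact rate is $\sqrt{\log m/m}$. If a fraction of them lie on a line through the epipole, the rate is $m^{-1/3}$. We derive the limit laws and show that smooth robust losses have the same rates. In the first case, one GN step asymptotically leaves the heading unchanged, and about $\sqrt{\log m}$ steps add independent noise to it. Finally, we give a modified step that is $\sqrt m$-consistent in all cases and approaches the Cramer-Rao bound as the noise decreases.

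## 1 Introduction

Camera motion estimation (CME) recovers a rotation $\mathbf R$ and a unit translation $\mathbf t$ from points matched between two images. For a camera on a vehicle, the usual motion is forward. The epipole, which is the image of the direction of travel, then lies inside the field of view.

Zeng *et al.* [1] proposed a two-step solution to CME. The first step estimates the noise variance and removes the bias of the eight-point method. The second step performs one GN iteration on the likelihood, from which the depths have been eliminated. Their Theorem 3 states that the result is within $o_p(m^{-1/2})$ of the ML estimator. Their simulations have the epipole outside the image, but their assumptions allow forward motion, and the method is tested on driving data.

The position of the epipole matters for the following reason. Moving the epipole by $\delta$ turns the epipolar line of a feature at distance $\rho$ by an angle of order $\min(1,\delta/\rho)$. The noise-free match lies within $O(\rho)$ of the pivot, so this turn carries a signal of size only $O(\delta)$. However, the component of the noise normal to the line changes with the full angle. Features near the epipole thus supply bounded information and unbounded variance.

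In this paper, we determine the consequences of this imbalance. Our contributions are as follows.

(i). We characterize the $\sqrt m$-consistency of the ML estimator by the condition $\mathbb E\rho^{-2}<\infty$ (Theorem 1).

(ii). We find the limit law at rate $\sqrt{\log m/m}$ for features with a positive density at the epipole (Theorem 2). We also find it at rate $m^{-1/(4-\gamma)}$ for features of local dimension $\gamma<2$ (Theorem 3). In both cases the ML estimator has zero asymptotic efficiency relative to the first step of [1].

(iii). We describe the first $O(\sqrt{\log m})$ GN iterates (Theorem 4). In particular, Theorem 3 of [1] fails under forward motion.

(iv). We obtain a linear-time refinement that keeps the $\sqrt m$ rate, by tapering the features near the epipole and changing one sign in the GN matrix (Theorem 5).

Section 2 reviews related work, and Section 3 collects the tools. Section 4 formulates the problem. Sections 5 and 6 treat the ML estimator and the GN iterations, and Section 7 concludes. The proofs are in the appendices.

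## 2 Related Work

The difficulty of forward motion has mainly been studied as an optimization issue. Oliensis [2] analyzed the least-squares error surface for infinitesimal motion. Vedaldi *et al.* [3] related its many local minima to singularities around the forward direction, and proved that bounding the depths makes the error continuous. The singularity used here is the finite-motion version of the one in these works.

On the statistical side, each correspondence brings an unknown depth, so CME is an incidental parameter problem in the sense of Neyman and Scott [4]. Zhang and Tomasi [5] proved consistency for instantaneous motion estimation. It is known that ML need not attain the Cramer-Rao bound (CRB) in such problems and that other estimators can have smaller variance; see Okatani and Deguchi [6] and Tagawa and Yang [7]. Subtracting the noise contribution from a moment matrix, as we do in Section 6.2, is the idea behind renormalization [8] and the first step of [1].

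Our proofs use empirical process theory [9], [10]. Theorem 3 follows the method of Kim and Pollard [11] for cube-root asymptotics.

To summarize, the singularities and the inefficiency of ML are both known. To our knowledge, the loss of the convergence rate, the resulting limit laws, and the asymptotic behavior of the GN iterates are new.

## 3 Preliminaries

### 3.1 Notations

For $\mathbf y\in\mathbb R^2$, let $\mathbf y^h=[\mathbf y^\top\ 1]^\top$. Let $\mathbf W=[\mathbf I_2\ \mathbf 0]\in\mathbb R^{2\times3}$ and $\mathbf P=[\mathbf I_2\ \mathbf 0]\in\mathbb R^{2\times5}$. A superscript $o$ marks a true or noise-free value. The symbol $\Rightarrow$ denotes convergence in distribution. The letters $c,C$ denote positive constants that may change between occurrences. For i.i.d. observations $X_i$, we write $\mathbb G_mf=m^{-1/2}\sum_i(f(X_i)-\mathbb Ef)$.

### 3.2 Preliminaries in empirical processes

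We use the following results, with the usual measurability conventions.

**(F1) VC classes** [9, Theorems 2.6.7 and 2.14.1, Lemma 2.6.18]. A VC-subgraph class with envelope $F$ satisfies $\mathbb E\sup_f|\mathbb G_mf|\le C(\mathbb EF^2)^{1/2}$, where $C$ depends only on the VC index. The VC property is preserved by composition with a monotone function, and by adding or multiplying by a fixed function.

**(F2) Lipschitz classes** [10, Example 19.7, Corollary 19.35]. If $f_{\mathbf 0}=0$ and $|f_{\mathbf h}-f_{\mathbf h'}|\le F\|\mathbf h-\mathbf h'\|$ on the ball $\|\mathbf h\|\le\delta$ in $\mathbb R^5$, then $\mathbb E\sup_{\mathbf h}|\mathbb G_mf_{\mathbf h}|\le C\delta(\mathbb EF^2)^{1/2}$.

**(F3) Rates** [9, Theorem 3.2.5]. Suppose $f_{\mathbf 0}=0$ and, near $\mathbf 0$, that $\mathbb Ef_{\mathbf h}\ge c\|\mathbf h\|^2$ and $\mathbb E\sup_{\|\mathbf h\|\le\delta}|\mathbb G_mf_{\mathbf h}|\le\Phi(\delta)$, with $\Phi(\delta)/\delta$ nonincreasing. Let $\Phi(\delta_m)\le C\sqrt m\,\delta_m^2$. If $\hat{\mathbf h}=o_p(1)$ and the sample mean of $f_{\hat{\mathbf h}}$ is at most $O_p(\delta_m^2)$, then $\hat{\mathbf h}=O_p(\delta_m)$.

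**(F4) Changing classes** [10, Theorem 19.28]. Let $\{f_{m,\mathbf h}:\|\mathbf h\|\le K\}$ have bounded VC index, and envelopes with $\mathbb EF_m^2=O(1)$ and $\mathbb EF_m^4=o(m)$. Suppose the covariances converge, and $\mathbb E(f_{m,\mathbf h_m}-f_{m,\mathbf h_m'})^2\to0$ whenever $\mathbf h_m-\mathbf h_m'\to\mathbf 0$. Then $\mathbb G_mf_{m,\mathbf h}$ converges in distribution, in the uniform norm, to a continuous Gaussian process.

**(F5) Minimizers** [9, Theorem 3.2.2]. Suppose random functions converge in distribution, uniformly on compact sets, to a continuous process with an almost surely unique minimizer. Then any tight sequence that minimizes them up to $o_p(1)$ converges in distribution to that minimizer.

**(F6) Uniqueness** [11, Lemma 2.6]. Consider a continuous Gaussian process on a $\sigma$-compact metric space. If all increments between distinct points have positive variance, then it has at most one minimizer almost surely.

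### 3.3 The essential matrix and the epipoles

The essential matrix is $\mathbf E=\mathbf t^\wedge\mathbf R$, where $\mathbf t^\wedge$ is the cross-product matrix. The map $(\mathbf R,\mathbf t)\mapsto\mathbf E$ is an immersion of $\mathrm{SO}(3)\times S^2$, and four poses correspond to each pair $\pm\mathbf E$. The epipoles in the first and second images are
$$\mathbf e=\frac{\mathbf W\mathbf R^\top\mathbf t}{(\mathbf R^\top\mathbf t)_3},\qquad \mathbf e'=\frac{\mathbf W\mathbf t}{t_3}.$$
Near a pose with finite epipoles, we complete $\mathbf e$ to smooth coordinates $\boldsymbol\theta=(\mathbf e,\mathbf w)\in\mathbb R^2\times\mathbb R^3$. Thus $\mathbf e=\mathbf P\boldsymbol\theta$ describes the heading. Subscripts $e$ and $w$ denote the corresponding blocks of vectors and matrices.

## 4 ML Problem Formulation

We adopt the measurement model of [1]:
$$\mathbf z_i=\mathbf z_i^o+\boldsymbol\epsilon_i,\qquad \mathbf z_i^o=\frac{\mathbf W(\mathbf R^o\mathbf y_i^h+k_i\mathbf t^o)}{d_i},\qquad d_i=(\mathbf R^o\mathbf y_i^h+k_i\mathbf t^o)_3 .$$
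The pairs $(\mathbf y_i,\mathbf z_i)$ are observed. The unknown $k_i>0$ is the baseline divided by the depth.

**Assumption 1.** The pairs $(\mathbf y_i,k_i)$ are i.i.d., $\mathbf y_i$ is bounded, and $d_i\ge d_0>0$. The noises are i.i.d. $\mathcal N(\mathbf 0,\sigma^2\mathbf I_2)$ with $\sigma>0$, and are independent of these pairs.

**Assumption 2.** Both true epipoles are finite, and $\rho=\|\mathbf y-\mathbf e^o\|>0$ almost surely.

**Assumption 3.** The matrix $\mathbf Q^o=\mathbb E[(\mathbf y^h\otimes\mathbf z^{oh})(\mathbf y^h\otimes\mathbf z^{oh})^\top]$ has rank eight.

Assumption 3 says that the eight-point method identifies $\mathbf E^o$ from noise-free data. All three assumptions hold throughout.

Eliminating $k_i$ by its stationarity condition, as in [1, Section 6.1], replaces the predicted match by the foot of the perpendicular from $\mathbf z_i$ to its epipolar line. This gives
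$$r_i=\frac{\mathbf z_i^{h\top}\mathbf E\mathbf y_i^h}{\|\mathbf W\mathbf E\mathbf y_i^h\|},\qquad f_m=\frac1m\sum_{i=1}^mL(r_i),\tag{1}$$
with $L(r)=r^2$. More generally, we allow any even nonconstant loss with $L(0)=0$ that is nondecreasing on $[0,\infty)$ and has a Lipschitz derivative. The Huber, Cauchy and Tukey losses qualify.

Let $\hat{\boldsymbol\theta}_m$ minimize $f_m$ up to $o_p(1/m)$ over all poses at which (1) is defined. Among the four equivalent poses, we take the one nearest to the truth. For $L(r)=r^2$, this is the ML estimator.

**Remark 1.** The problem in [1] is first stated with the constraints $k_i>0$. These are then treated as inactive, and both the algorithm and the proof of its Theorem 3 use (1). We follow this usage. Enforcing the constraints defines a different estimator, which we do not analyze.

Let $\mathbf A(\boldsymbol\theta)=\mathbf W\mathbf E\mathbf W^\top$ and $\mathbf A=\mathbf A(\boldsymbol\theta^o)$. The cofactor matrix of $\mathbf E$ is $\mathbf t\mathbf t^\top\mathbf R$, so $\det\mathbf A(\boldsymbol\theta)=t_3(\mathbf R^\top\mathbf t)_3\ne0$. Since $\mathbf E\mathbf e^h=\mathbf 0$ and $\mathbf E^\top\mathbf e'^h=\mathbf 0$,
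$$r=(\mathbf z-\mathbf e')^\top\mathbf n=\mu+\boldsymbol\epsilon^\top\mathbf n,\qquad \mathbf n=\frac{\mathbf A(\boldsymbol\theta)(\mathbf y-\mathbf e)}{\|\mathbf A(\boldsymbol\theta)(\mathbf y-\mathbf e)\|},\qquad \mu=(\mathbf z^o-\mathbf e')^\top\mathbf n.\tag{2}$$
At $\mathbf y=\mathbf e$ we set $\mathbf n=[1\ 0]^\top$. This value is a limit of nonsingular values, so the infimum of $f_m$ is unchanged.

Write $\mathbf n=[\cos\phi\ \ \sin\phi]^\top$, and define
$$\mathbf u=[-\sin\phi\ \ \cos\phi]^\top,\qquad\mathbf q=\nabla_{\boldsymbol\theta}\phi,\qquad \mathbf g=\nabla_{\boldsymbol\theta}\mu(\boldsymbol\theta^o),\qquad \mathbf H=\mathbb E[\mathbf g\mathbf g^\top].$$
Lemma 2 in Appendix A shows that $\mathbf g$ is bounded and $\mathbf H\succ0$. The large-sample CRB of [1] corresponds to the covariance $\sigma^2\mathbf H^{-1}/m$.

The variables $\xi=\boldsymbol\epsilon^\top\mathbf n^o$ and $\eta=\boldsymbol\epsilon^\top\mathbf u^o$ are independent $\mathcal N(0,\sigma^2)$, and are independent of $(\mathbf y,k)$. At the true pose,
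$$r=\xi,\qquad\nabla r=\mathbf g+\eta\,\mathbf q^o.\tag{3}$$
The second term of $\nabla r$ has size $|\eta|/\rho$.

Finally, we recall the bias-eliminated estimator $\hat{\boldsymbol\theta}^{\rm BE}_m$ of [1]. Let $\mathbf Q_m$ and $\mathbf S_m$ be the sample means of $(\mathbf y^h\otimes\mathbf z^h)(\mathbf y^h\otimes\mathbf z^h)^\top$ and $\mathbf y^h\mathbf y^{h\top}\otimes\mathbf W^\top\mathbf W$. Put $\hat\sigma_m^2=1/\lambda_{\max}(\mathbf Q_m^{-1}\mathbf S_m)$. The pose is recovered by SVD from the eigenvector of $\mathbf Q_m-\hat\sigma_m^2\mathbf S_m$ with the smallest eigenvalue.

**Lemma 1.** We have $\hat\sigma_m-\sigma=O_p(m^{-1/2})$ and
$$\sqrt m(\hat{\boldsymbol\theta}_m^{\rm BE}-\boldsymbol\theta^o)=m^{-1/2}\sum_i\boldsymbol\psi_i+o_p(1),\tag{4}$$
where $\boldsymbol\psi_i$ is a fixed, centered, square-integrable function of $(\mathbf y_i,\mathbf z_i)$.

This slightly refines Theorems 1 and 2 of [1] and is proved in Appendix A. It holds whether or not the epipole lies among the features.

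## 5 Convergence Rate of the ML Estimator

### 5.1 A criterion for √m-consistency

**Theorem 1.** The estimator $\hat{\boldsymbol\theta}_m$ is consistent. Suppose also that $\Pr(\rho\le s)=O(s^a)$ as $s\to0$, for some $a>0$. Then
$$\hat{\boldsymbol\theta}_m-\boldsymbol\theta^o=O_p(m^{-1/2})\quad\Longleftrightarrow\quad\mathbb E\rho^{-2}<\infty.$$

The proof is given in Appendix B. In the simulations of [1], $\mathbf e'^o=[1\ 1]^\top$ lies outside the image, and the criterion holds. It fails for uniformly distributed features whenever the epipole is in view.

### 5.2 Features with a density at the epipole

**Assumption 4.** Near $\mathbf e^o$, the law of $\mathbf y$ has a density that is continuous at $\mathbf e^o$, with value $p_0>0$ there.

This assumption is used only where stated. Define
$$\boldsymbol\Gamma=\frac{\pi p_0}{2}\,\frac{\mathbf A^\top\mathbf A}{|\det\mathbf A|},\qquad \lambda=\frac{\mathbb E[\xi L'(\xi)]}{\sigma^2}>0,\qquad\kappa=\frac{\mathbb E[L'(\xi)^2]}{\lambda^2}.$$

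**Theorem 2.** Under Assumption 4,
$$\sqrt{\frac m{\log m}}\,(\hat{\boldsymbol\theta}_m-\boldsymbol\theta^o)\Rightarrow\mathcal N\!\left(\mathbf 0,\ \kappa\sigma^2\,\mathbf H^{-1}\mathbf P^\top\boldsymbol\Gamma\mathbf P\mathbf H^{-1}\right).$$
The covariance has rank two, and its heading block is positive definite.

The proof is given in Appendix C. By the Cauchy-Schwarz inequality, $\kappa\ge\sigma^2$, with equality for the ML estimator. Hence none of the robust losses improves even the constant. The harmful features have ordinary Gaussian residuals and do not look like outliers.

**Remark 2.** For the ML estimator, the new covariance has order $\sigma^4\log m/m$, whereas the CRB has order $\sigma^2/m$. Their ratio diverges for every fixed $\sigma$. It can still be small at practical sample sizes when the parallax is much larger than the noise.

### 5.3 Features concentrated toward the epipole

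On a straight level road, the horizon and the lane markings meet at the epipole. Features on such lines cause a polynomial loss.

**Assumption 5.** For some $\gamma\in(0,2)$, the measures $\nu_\delta=\delta^{-\gamma}\Pr((\mathbf y-\mathbf e^o)/\delta\in\cdot\,)$ converge vaguely on $\mathbb R^2$, as $\delta\to0$, to a nonzero locally finite measure $\nu$.

For example, mix a bounded density with a positive proportion of the uniform law on a segment containing $\mathbf e^o$. Then Assumption 5 holds with $\gamma=1$.

For unit vectors $\mathbf n_1,\mathbf n_2$ at angle $\alpha$, let $D(\alpha)=\mathbb E[(L(\boldsymbol\epsilon^\top\mathbf n_1)-L(\boldsymbol\epsilon^\top\mathbf n_2))^2]$. For the squared loss, $D(\alpha)=4\sigma^4\sin^2\alpha$. Let $Z$ be the centered Gaussian process on $\mathbb R^2$ with $Z(\mathbf 0)=0$ and
$$\mathbb E(Z(\mathbf s)-Z(\mathbf s'))^2=\int D\big(\angle(\mathbf A(\mathbf x-\mathbf s),\mathbf A(\mathbf x-\mathbf s'))\big)\,\nu(d\mathbf x).\tag{5}$$
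Put $\bar{\mathbf H}=(\mathbf P\mathbf H^{-1}\mathbf P^\top)^{-1}$.

**Theorem 3.** Under Assumption 5, $Z$ has a continuous version. Almost surely, $\frac\lambda2\mathbf s^\top\bar{\mathbf H}\mathbf s+Z(\mathbf s)$ has a unique minimizer $\mathbf s^*$, and $\mathbf s^*\ne\mathbf 0$. Moreover,
$$m^{1/(4-\gamma)}(\hat{\boldsymbol\theta}_m-\boldsymbol\theta^o)\Rightarrow\mathbf H^{-1}\mathbf P^\top\bar{\mathbf H}\,\mathbf s^*.$$

The proof is given in Appendix D. In the example above, the heading error has exact order $m^{-1/3}$, while that of $\hat{\boldsymbol\theta}^{\rm BE}_m$ is $O_p(m^{-1/2})$.

## 6 Gauss-Newton Iterations under Forward Motion

### 6.1 Behavior of the standard iterations

The GN method of [1] uses the vector residual $r\mathbf n$, whose Jacobian is $\mathbf n\nabla r^\top+r\mathbf u\mathbf q^\top$. Its step is therefore $\boldsymbol\Delta=-\mathbf N^{-1}\mathbf b$, where
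$$\mathbf b=\sum_ir_i\nabla r_i,\qquad\mathbf N=\sum_i\left(\nabla r_i\nabla r_i^\top+\chi\,r_i^2\mathbf q_i\mathbf q_i^\top\right)\tag{6}$$
and $\chi=1$. Using the scalar residual $r$ gives $\chi=0$. We treat both cases. To cover any nonsingular parametrization of the manifold, we allow updates of the form
$$\boldsymbol\theta^{(j+1)}=\boldsymbol\theta^{(j)}+\boldsymbol\Delta(\boldsymbol\theta^{(j)})+O(\|\boldsymbol\Delta(\boldsymbol\theta^{(j)})\|^2).$$

**Theorem 4.** Let Assumption 4 hold, and let $\boldsymbol\theta^{(0)}$ be $\hat{\boldsymbol\theta}^{\rm BE}_m$ or any other estimator with an expansion of the form (4). Let $n_m/\sqrt{\log m}\to\tau\in[0,\infty)$. With probability tending to one, the first $n_m$ iterates are well defined. Moreover, $\boldsymbol\theta^{(n_m)}-\boldsymbol\theta^o=O_p(m^{-1/2})$, and
$$\sqrt m\,\big(\mathbf e^{(0)}-\mathbf e^o,\ \mathbf e^{(n_m)}-\mathbf e^{(0)}\big)\Rightarrow(\mathbf X,\ \tau\mathbf Y),$$
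where $\mathbf X\sim\mathcal N(\mathbf 0,\operatorname{cov}(\mathbf P\boldsymbol\psi))$ and $\mathbf Y\sim\mathcal N(\mathbf 0,(1+\chi)^{-2}\boldsymbol\Gamma^{-1})$ are independent. For a single step, $\sqrt{m\log m}\,(\mathbf e^{(1)}-\mathbf e^{(0)})\Rightarrow\mathbf Y$.

The proof is given in Appendix E. Any fixed number of steps thus leaves the asymptotic heading error unchanged. After $\tau\sqrt{\log m}$ steps, its covariance has increased by $\tau^2(1+\chi)^{-2}\boldsymbol\Gamma^{-1}$, which depends on neither the noise level nor the depths.

Together, Theorems 2 and 4 show that the one-step estimator differs from the ML estimator by the exact order $\sqrt{\log m/m}$. The bound $o_p(m^{-1/2})$ in [1, Theorem 3] therefore fails under Assumption 4.

### 6.2 A modified one-step iteration

Two changes remove the problem. First, tapering near the epipole makes the variance of $r\nabla r$ finite. Second, by (3), the choice $\chi=-1$ cancels the noise contribution to the mean of $\mathbf N$. Fix a smooth function $T:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$.

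> **Algorithm 1: Tapered one-step estimator**
>
> **Input:** Correspondences $\{(\mathbf y_i,\mathbf z_i)\}_{i=1}^m$.
>
> 1. Compute $\hat{\boldsymbol\theta}^{\rm BE}_m$, its epipole $\hat{\mathbf e}^{\rm BE}_m$, and $\hat\sigma_m$.
> 2. Set $\omega_i=T(\|\mathbf y_i-\hat{\mathbf e}^{\rm BE}_m\|/\hat\sigma_m)$.
> 3. Evaluate both sums in (6) at $\hat{\boldsymbol\theta}^{\rm BE}_m$, with weights $\omega_i$ and $\chi=-1$.
>
> **Output:** $\tilde{\boldsymbol\theta}_m=\hat{\boldsymbol\theta}^{\rm BE}_m-\mathbf N^{-1}\mathbf b$.

**Theorem 5.** Let $\omega=T(\rho/\sigma)$, and suppose that $\mathbf H_\omega=\mathbb E[\omega\mathbf g\mathbf g^\top]$ is invertible, as it is for all sufficiently small $\sigma$. Then $\sqrt m(\tilde{\boldsymbol\theta}_m-\boldsymbol\theta^o)\Rightarrow\mathcal N(\mathbf 0,\boldsymbol\Sigma)$, where
$$\boldsymbol\Sigma=\sigma^2\mathbf H_\omega^{-1}\,\mathbb E\big[\omega^2(\mathbf g\mathbf g^\top+\sigma^2\mathbf q^o\mathbf q^{o\top})\big]\,\mathbf H_\omega^{-1}.$$
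As $\sigma\to0$, we have $\boldsymbol\Sigma/\sigma^2=\mathbf H^{-1}+O(\mathbb E\min\{1,\sigma^2/\rho^2\})$.

The proof is given in Appendix F. The algorithm takes $O(m)$ time and needs neither Assumption 4 nor Assumption 5. Its relative excess over the CRB always tends to zero with $\sigma$. The excess is $O(\sigma^2\log(1/\sigma))$ under Assumption 4 and $O(\sigma^\gamma)$ under Assumption 5. We do not claim efficiency at a fixed noise level.

## 7 Conclusion

We have shown that the distribution of features near the epipole determines the convergence rate of point-to-epipolar-line estimation. With a positive feature density at the epipole, the ML estimator is asymptotically worse than the closed-form solution used to initialize it, and the first $O(\sqrt{\log m})$ GN steps do not improve the heading. Features on a line through the epipole lower the ML rate to $m^{-1/3}$. A tapered step with a corrected matrix retains the $\sqrt m$ rate.

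These results are asymptotic, and we report no experiments. They concern the criterion (1) and make no claim about the reprojection error measured in both images.

## Appendix A: Proof of Lemma 1 and Basic Estimates

*Proof of Lemma 1.* Let $\mathbf S=\mathbb E\mathbf S_m$. Then $\mathbf Q:=\mathbb E\mathbf Q_m=\mathbf Q^o+\sigma^2\mathbf S$. The kernel of $\mathbf Q^o$ is spanned by $\operatorname{vec}\mathbf E^o$. On this vector, the quadratic form of $\mathbf S$ equals $\mathbb E\|\mathbf A(\mathbf y-\mathbf e^o)\|^2>0$. Hence $\mathbf Q\succ0$, and $\sigma^{-2}$ is the largest eigenvalue of $\mathbf Q^{-1}\mathbf S$ and is simple.

The smallest eigenvalue of $\mathbf Q^o$ is also simple. Pose recovery by SVD is smooth near $\mathbf E^o$, because the second and third singular values are separated. Both estimators are thus smooth functions of $(\mathbf Q_m,\mathbf S_m)$ near $(\mathbf Q,\mathbf S)$, and the delta method applies. ∎

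From now on, $\mathbf h=\boldsymbol\theta-\boldsymbol\theta^o$ ranges over a small ball. Put $\mathbf x=\mathbf y-\mathbf e^o$, $B=1+\|\boldsymbol\epsilon\|^2$, and
$$\ell_{\mathbf h}=L(r(\boldsymbol\theta))-L(\xi),\qquad \tilde\ell_{\mathbf s}=L\!\left(\frac{\boldsymbol\epsilon^\top\mathbf A(\mathbf x-\mathbf s)}{\|\mathbf A(\mathbf x-\mathbf s)\|}\right)-L(\xi),\qquad V(\delta)=\mathbb E\min\Big\{1,\frac{\delta^2}{\rho^2}\Big\}.$$
At $\mathbf x=\mathbf s$ we use the same convention as in (2). Note that $V(\delta)/\delta^2$ increases to $\mathbb E\rho^{-2}$ as $\delta\downarrow0$.

**Lemma 2.**

(a) $|\mu|\le C\|\mathbf h\|$, $\ |\ell_{\mathbf h}|\le CB\min\{1,\|\mathbf h\|/\rho\}$, and $|\ell_{\mathbf h}-\tilde\ell_{\mathbf P\mathbf h}|\le CB\|\mathbf h\|$.

(b) $\mathbf g$ is bounded, $\mathbf H\succ0$, and $\mathbb E\ell_{\mathbf h}=\frac\lambda2\mathbf h^\top\mathbf H\mathbf h+o(\|\mathbf h\|^2)$.

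(c) $\mathbb E\sup_{\|\mathbf h\|\le\delta}|\mathbb G_m\ell_{\mathbf h}|\le C\sqrt{V(\delta)}$.

(d) Consider a partial derivative of order one, two or three, with $j$ of the differentiations in $\mathbf e$. For $\phi$ it is bounded by $C\|\mathbf y-\mathbf e\|^{-j}$, and for $r$ by $C\sqrt B\,\|\mathbf y-\mathbf e\|^{-j}$. With $\mathbf J$ the rotation by $\pi/2$,
$$\mathbf q^o=\mathbf P^\top\mathbf v+O(1),\qquad\mathbf v=-\frac{\mathbf A^\top\mathbf J\mathbf A\mathbf x}{\|\mathbf A\mathbf x\|^2}.$$

*Proof.* (a) The vector $\mathbf R^o\mathbf e^{oh}$ is parallel to $\mathbf t^o$, and $[\mathbf I_2\ \ {-\mathbf e'^o}]\mathbf t^o=\mathbf 0$. Therefore
$$\mathbf z^o-\mathbf e'^o=d^{-1}[\mathbf I_2\ \ {-\mathbf e'^o}]\mathbf R^o\mathbf W^\top\mathbf x=O(\rho).$$
Normalizing two vectors $\mathbf a,\mathbf a'$ gives unit vectors at distance at most $2\|\mathbf a-\mathbf a'\|/\|\mathbf a\|$. Hence $\|\mathbf n-\mathbf n^o\|\le C\min\{1,\|\mathbf h\|/\rho\}$. For the same reason, replacing $\mathbf A(\boldsymbol\theta)$ by $\mathbf A$ changes $\mathbf n$ by $O(\|\mathbf h\|)$. Since $\mu(\boldsymbol\theta^o)=0$,
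$$\mu=(\mathbf z^o-\mathbf e'^o)^\top(\mathbf n-\mathbf n^o)-(\mathbf e'-\mathbf e'^o)^\top\mathbf n=O(\|\mathbf h\|).$$
The other two bounds follow from (2), the inequality $|L'(r)|\le C|r|$, and the boundedness of $\rho$.

(b) By (a), $\mathbf g$ is bounded, and dominated convergence gives $\mathbb E\mu^2=\mathbf h^\top\mathbf H\mathbf h+o(\|\mathbf h\|^2)$. The denominator in (1) is bounded, so $|\mu|\ge c|\mathbf z^{oh\top}\mathbf E\mathbf y^h|$. Since $\|\mathbf E\|_{\rm F}$ is constant, Assumption 3 gives, for every pose,
$$\mathbb E(\mathbf z^{oh\top}\mathbf E\mathbf y^h)^2\ge c\min_\pm\|\mathbf E\pm\mathbf E^o\|_{\rm F}^2.\tag{7}$$
Locally the right side is at least $c\|\mathbf h\|^2$, so $\mathbf H\succ0$.

Let $\Psi(s)=\mathbb EL(s+\xi)$. This function is smooth and even, with $\Psi''(0)=\lambda$. By isotropy of the noise, $\mathbb E\ell_{\mathbf h}=\mathbb E\Psi(\mu)-\Psi(0)$, which gives the expansion.

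(c) The subgraphs of $r^2$ are fixed Boolean combinations of polynomial inequalities of bounded degree. They form a VC class [9, Lemmas 2.6.15 and 2.6.17]. Since $L(r)$ is a monotone function of $r^2$, (F1) applies with the envelope from (a).

(d) The vector $\mathbf n$ is a smooth function of the pair $(\mathbf A(\boldsymbol\theta),\mathbf y-\mathbf e)$, homogeneous of degree zero in the second argument. Each differentiation in that argument costs a factor $\|\mathbf y-\mathbf e\|^{-1}$, and the others cost a constant. The formula for $\mathbf v$ is minus the gradient of $\arg(\mathbf A\mathbf x)$. ∎

## Appendix B: Proof of Theorem 1

**Consistency.** Let $p_\sigma$ be the density of $\xi$. For $s>0$,
$$\Psi'(s)=\int_0^\infty L'(r)\,[p_\sigma(r-s)-p_\sigma(r+s)]\,dr>0.$$
Together with $\lambda>0$, this gives $\Psi(s)\ge\Psi(0)+cs^2$ on bounded sets. Similarly, $\Psi_M(s)=\mathbb E\min\{L(s+\xi),M\}$ is nondecreasing in $|s|$. By Dini's theorem, it converges to $\Psi$ uniformly on bounded sets as $M\to\infty$.

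For this step only, assign the value $M$ to $\min\{L(r),M\}$ where (1) is undefined. At every pose,
$$\mathbb E\min\{L(r),M\}\ge\mathbb E\Psi_M(c\,\mathbf z^{oh\top}\mathbf E\mathbf y^h).$$
Fix a neighborhood of the four true poses. By (7), for large $M$ the right side exceeds $\Psi(0)$ by a positive constant outside this neighborhood. The truncated losses obey a uniform law of large numbers by (F1). Since $f_m(\boldsymbol\theta^o)\to\Psi(0)$, consistency follows.

**Upper bound.** Lemma 2 and (F3) now show that, for $\delta_m\to0$,
$$V(\delta_m)\le Cm\delta_m^4\quad\Longrightarrow\quad\hat{\boldsymbol\theta}_m-\boldsymbol\theta^o=O_p(\delta_m).\tag{8}$$
If $\mathbb E\rho^{-2}<\infty$, we may take $\delta_m=m^{-1/2}$.

**Necessity.** Suppose that $\mathbb E\rho^{-2}=\infty$, so that $\delta^2=o(V(\delta))$. The Hermite expansion of $L$ contains only even degrees. By Mehler's formula, the correlation of $L(\boldsymbol\epsilon^\top\mathbf n_1)$ and $L(\boldsymbol\epsilon^\top\mathbf n_2)$ is therefore at most $\cos^2\alpha$. Thus
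$$D(\alpha)\ge2\operatorname{var}(L(\xi))\sin^2\alpha.\tag{9}$$
Since $\mathbf A$ is invertible, it follows that
$$\mathbb E\tilde\ell_{\mathbf s}^2\ge c\,\mathbb E\frac{\det[\mathbf x\ \ \mathbf s]^2}{\rho^2(\rho+\|\mathbf s\|)^2}.$$
The sum of the right sides for $\mathbf s=[\delta\ 0]^\top$ and $\mathbf s=[0\ \delta]^\top$ is at least $cV(\delta)$. Also $\mathbb E\tilde\ell_{\mathbf s}=0$. By Lemma 2, for each small $\delta$ there is thus a vector $\mathbf h(\delta)$ of norm $\delta$ with
$$\operatorname{var}\ell_{\mathbf h(\delta)}\ge cV(\delta),\qquad\mathbb E\ell_{\mathbf h(\delta)}^4\le CV(\delta),\qquad\mathbb E\ell_{\mathbf h(\delta)}\le C\delta^2.\tag{10}$$

The hypothesis gives $V(\delta)\le\Pr(\rho\le\sqrt\delta)+\delta\le C\delta^{2\beta}$ for some $\beta>0$. Fix $K\ge1$ and an integer $M\ge2$. There are infinitely many $j$ with $V(M^{1-j})\ge M^\beta V(M^{-j})$, since otherwise $V(M^{-j})\ge cM^{-\beta j}$ for all large $j$. Along these $j$, take $m=M^{2j}$ and $\delta=m^{-1/2}$. Then $\Lambda_m:=\sqrt{mV(\delta)}\to\infty$.

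By (10), Lyapunov's theorem applies to the sum of $m$ copies of $\ell_{\mathbf h(M\delta)}$, and the mean of this sum is at most $CM^2$. For large $j$, with probability at least $1/3$,
$$m\,[f_m(\boldsymbol\theta^o+\mathbf h(M\delta))-f_m(\boldsymbol\theta^o)]\le-c_1M^{\beta/2}\Lambda_m.$$
On the other hand, $\mathbb E\ell_{\mathbf h}\ge0$ and $V(K\delta)\le K^2V(\delta)$. By Lemma 2(c) and Markov's inequality, with probability at least $5/6$,
$$\inf_{\|\mathbf h\|\le K\delta}m\,[f_m(\boldsymbol\theta^o+\mathbf h)-f_m(\boldsymbol\theta^o)]\ge-C_1K\Lambda_m.$$
The constants $c_1,C_1$ do not depend on $K$ or $M$. Choosing $M$ with $c_1M^{\beta/2}>2C_1K$ gives
$$\limsup_m\Pr(\sqrt m\,\|\hat{\boldsymbol\theta}_m-\boldsymbol\theta^o\|>K)\ge1/6 .$$
Since $K$ is arbitrary, the estimator is not $\sqrt m$-consistent. ∎

## Appendix C: Proof of Theorem 2

Under Assumption 4, polar coordinates give $\mathbb E\rho^{-1}<\infty$ and, as $s\to0$,
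$$\Pr(\rho\le s)=O(s^2),\qquad \mathbb E[\rho^{-2};\rho>s]=O(\log\tfrac1s),\qquad \mathbb E[\rho^{-j};\rho>s]=O(s^{2-j})\quad(j=3,4).\tag{11}$$
Substitute $\mathbf x'=\mathbf A\mathbf x$ in the formula for $\mathbf v$, and use
$$\int_{s<\|\mathbf x'\|<1}\frac{\mathbf J\mathbf x'\mathbf x'^\top\mathbf J^\top}{\|\mathbf x'\|^4}\,d\mathbf x'=\pi\log(1/s)\,\mathbf I_2.$$
Replacing the circular boundaries by ellipses changes this integral by $O(1)$. By continuity of the density,
$$\mathbb E[\mathbf v\mathbf v^\top;\rho>s]=(2\boldsymbol\Gamma+o(1))\log(1/s).\tag{12}$$

Put $\delta=\sqrt{\log m/m}$. By (8) and (11), $\hat{\boldsymbol\theta}_m-\boldsymbol\theta^o=O_p(\delta)$. Fix $K$, and let $I=\mathbf 1\{\rho>2K\delta\}$. For $\|\mathbf h\|\le K\delta$, write
$$\ell_{\mathbf h}=IL'(\xi)(\mathbf g+\eta\mathbf q^o)^\top\mathbf h+(1-I)\ell_{\mathbf h}+R_{\mathbf h}.$$
The first term has mean zero. The second has envelope $CB(1-I)$, whose $L^2$ norm is $O(\delta)$.

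On $\{I=1\}$ we have $\|\mathbf y-\mathbf e\|\ge\rho/2$. Lemma 2(d) and the Lipschitz continuity of $L'$ then give $\|\nabla R_{\mathbf h}\|\le CIB\delta\rho^{-2}$. By (11), this bound has $L^2$ norm $O(1)$. Hence (F1) and (F2) show that $\mathbb G_m$ applied to the last two terms is uniformly $O_p(\delta)$.

Since $\delta/\sqrt m=o(\delta^2)$, Lemma 2(b) yields, uniformly for $\|\mathbf h\|\le K$,
$$\frac{f_m(\boldsymbol\theta^o+\delta\mathbf h)-f_m(\boldsymbol\theta^o)}{\delta^2}=\frac\lambda2\mathbf h^\top\mathbf H\mathbf h+\mathbf h^\top\mathbf Z_m+o_p(1),\qquad \mathbf Z_m=\frac{\sum_iI_iL'(\xi_i)(\mathbf g_i+\eta_i\mathbf q_i^o)}{\sqrt{m\log m}}.$$
By Lemma 2(d) and (12), the covariance of $\mathbf Z_m$ tends to $\sigma^2\mathbb E[L'(\xi)^2]\mathbf P^\top\boldsymbol\Gamma\mathbf P$. The fourth moments of its summands add up to $O(m\delta^{-2}/(m\log m)^2)=o(1)$. Thus $\mathbf Z_m\Rightarrow\mathbf Z_\infty$, a centered Gaussian vector with this covariance.

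The limiting quadratic has the unique minimizer $-\lambda^{-1}\mathbf H^{-1}\mathbf Z_\infty$, and (F5) gives the limit law. The last assertion holds because $\boldsymbol\Gamma$ and $\mathbf P\mathbf H^{-1}\mathbf P^\top$ are positive definite. ∎

## Appendix D: Proof of Theorem 3

Assumption 5 implies $\nu(sS)=s^\gamma\nu(S)$ for $s>0$ and Borel sets $S$. In particular, $\nu$ has no atoms. It also implies $\Pr(\rho\le s)\le Cs^\gamma$, so $V(s)\le Cs^\gamma$. Put $\delta=m^{-1/(4-\gamma)}$. By (8), $\hat{\boldsymbol\theta}_m-\boldsymbol\theta^o=O_p(\delta)$. Uniformly on compact sets,
$$\frac{f_m(\boldsymbol\theta^o+\delta\mathbf h)-f_m(\boldsymbol\theta^o)}{\delta^2}=\frac\lambda2\mathbf h^\top\mathbf H\mathbf h+\mathbb G_m(\delta^{-\gamma/2}\ell_{\delta\mathbf h})+o(1).\tag{13}$$

**Convergence of the process.** On $\|\mathbf h\|\le K$, the envelope $F_m=CB\delta^{-\gamma/2}\min\{1,K\delta/\rho\}$ satisfies $\mathbb EF_m^2=O(1)$ and $\mathbb EF_m^4=O(\delta^{-\gamma})=o(m)$.

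Let $\mathbf h_m\to\mathbf h$ and $\mathbf h_m'\to\mathbf h'$. By Lemma 2(a), replacing $\ell$ by $\tilde\ell$ in the normalized class costs $O(\delta^{1-\gamma/2})$ in $L^2$. Therefore
$$\delta^{-\gamma}\mathbb E(\ell_{\delta\mathbf h_m}-\ell_{\delta\mathbf h_m'})^2=\int D\big(\angle(\mathbf A(\mathbf x-\mathbf P\mathbf h_m),\mathbf A(\mathbf x-\mathbf P\mathbf h_m'))\big)\,\nu_\delta(d\mathbf x)+o(1).$$
The integrand is at most $C\min\{1,\|\mathbf x\|^{-2}\}$. It converges locally uniformly away from two points, which are $\nu$-null. The integral over $\|\mathbf x\|>M$ is $O(M^{\gamma-2})$ uniformly in $\delta$. Hence the expression tends to (5) with $\mathbf s=\mathbf P\mathbf h$ and $\mathbf s'=\mathbf P\mathbf h'$.

The normalized means tend to zero, so the covariances converge. Taking $\mathbf h=\mathbf h'$ along subsequences verifies the remaining condition of (F4). Thus $Z$ has a continuous version, and (13) converges to $\frac\lambda2\mathbf h^\top\mathbf H\mathbf h+Z(\mathbf P\mathbf h)$.

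Subject to $\mathbf P\mathbf h=\mathbf s$, the form $\mathbf h^\top\mathbf H\mathbf h$ has the unique minimizer $\mathbf H^{-1}\mathbf P^\top\bar{\mathbf H}\mathbf s$, with value $\mathbf s^\top\bar{\mathbf H}\mathbf s$. By (F5), it remains to prove the claims about $\mathbf s^*$.

**Existence.** By homogeneity, $Z(s\,\cdot)$ has the law of $s^{\gamma/2}Z$. Hence $\sum_{j\ge0}4^{-j}\,\mathbb E\sup_{\|\mathbf s\|\le2^j}|Z(\mathbf s)|<\infty$. Almost surely $Z(\mathbf s)=o(\|\mathbf s\|^2)$ at infinity, so a minimizer exists.

**Uniqueness.** By (9), the variance (5) can vanish for $\mathbf s\ne\mathbf s'$ only if $\nu$ is carried by the line through these points. If no line carries $\nu$, apply (F6). Otherwise the line is unique, and it contains $\mathbf 0$ by homogeneity. The process $Z$ vanishes on it, so its nonzero points are never minimizers. Remove these points and apply (F6) to the remaining $\sigma$-compact set.

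**Nondegeneracy.** Choose $\mathbf s$ with $\operatorname{var}Z(\mathbf s)>0$, and choose $b$ with $\gamma/2<b<\min\{\gamma,1\}$. The Gaussian sequence $2^{j\gamma/2}Z(2^{-j}\mathbf s)$ is stationary. By polarization of (5), its covariance at lag $j$ is bounded in absolute value by
$$C\,2^{j\gamma/2}\int\min\{1,\|\mathbf x\|^{-1}\}\,\big(2^{-j}/\|\mathbf x\|\big)^b\,\nu(d\mathbf x).$$
The integral converges because $b<\gamma<1+b$, and the bound tends to zero because $b>\gamma/2$. The sequence is therefore ergodic, and almost surely it is below $-1$ infinitely often. For large such $j$, the objective at $2^{-j}\mathbf s$ is at most $C4^{-j}-2^{-j\gamma/2}<0$. Hence $\mathbf s^*\ne\mathbf 0$. ∎

## Appendix E: Proof of Theorem 4

Fix $K\ge1$ and $0<a<1$, and let
$$\Theta_m=\{\boldsymbol\theta:\ \|\mathbf h\|\le K/\sqrt m,\ \ \|\mathbf y_i-\mathbf e\|\ge a/\sqrt m\ \text{ for all }i\}.$$
Call feature $i$ *far* if $\rho_i>2K/\sqrt m$, and *near* otherwise. Define
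$$\boldsymbol\Xi_m=\sum_{\rm far}\xi_i\eta_i\mathbf v_i,\qquad \mathbf U_m=\frac1{\sqrt m}\sum_i\xi_i(\mathbf g_i+\eta_i\mathbf q_i^o)_w,\qquad\boldsymbol\Omega=(1+\chi)\sigma^2\,\mathbb E[\mathbf q_w^o\mathbf q_w^{o\top}].$$
The vector $\mathbf q^o_w$ is bounded, so $\boldsymbol\Omega$ is finite and $\mathbf U_m=O_p(1)$.

**Lemma 3.** Uniformly on $\Theta_m$,
$$\mathbf N_{ee}=m\log m\,\big((1+\chi)\sigma^2\boldsymbol\Gamma+o_p(1)\big),\qquad \mathbf N_{ew}=O_p(m),\qquad\mathbf N_{ww}=m(\mathbf H_{ww}+\boldsymbol\Omega+o_p(1)),$$
$$\mathbf b_e=\boldsymbol\Xi_m+O_p(\sqrt m),\qquad\mathbf b_w=\sqrt m\,\mathbf U_m+m(\mathbf H\mathbf h)_w+o_p(\sqrt m).$$

*Proof.* By (11), $\sum_{\rm near}B_i=O_p(1)$. By Lemma 2(d), the near features contribute $O_p(m)$ to $\mathbf N_{ee}$, $O_p(\sqrt m)$ to $\mathbf N_{ew}$ and $\mathbf b_e$, and $O_p(1)$ to $\mathbf N_{ww}$ and $\mathbf b_w$. They can be ignored.

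For far features, $\|\mathbf y_i-\mathbf e\|\ge\rho_i/2$ on the whole ball $\|\mathbf h\|\le K/\sqrt m$. By (11), the sums $M_j=\sum_{\rm far}B_i\rho_i^{-j}$ satisfy
$$M_1=O_p(m),\qquad M_2=O_p(m\log m),\qquad M_3=O_p(m^{3/2}).$$
In particular, $\mathbf N_{ew}=O(M_1)=O_p(m)$. Across the ball, $\mathbf N_{ee}$ varies by $O(M_3/\sqrt m)=O_p(m)$, and $\mathbf N_{ww}$ varies by $O(M_1/\sqrt m)=O_p(\sqrt m)$. It therefore suffices to evaluate these two blocks at $\boldsymbol\theta^o$.

There, the formula for $\mathbf N_{ww}$ follows from (3) and the law of large numbers. Also,
$$\mathbf N_{ee}=\sum_{\rm far}(\eta_i^2+\chi\xi_i^2)\mathbf v_i\mathbf v_i^\top+O(M_1).$$
By (12), this sum has the stated leading term as its mean. By (11), its entries have variance $O(m^2)$.

At $\boldsymbol\theta^o$, the formulas for $\mathbf b$ follow from (3) and Lemma 2(d), since the terms omitted from $\mathbf b_e$ are independent and centered with bounded variance. Let $\mathbf D=\sum_{\rm far}\nabla^2(r_i^2/2)$, evaluated at $\boldsymbol\theta^o$. Because $\mathbb E[r^2\mid\mathbf y,k]=\mu^2+\sigma^2$, each summand has conditional mean $\mathbf g_i\mathbf g_i^\top$. The entries of $\mathbf D$ thus have mean $O(m)$, and by (11) they have variance $O(m^2)$. Hence $\mathbf D=O_p(m)$.

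In the $w$ rows, the summands are bounded by the integrable variable $CB/\rho$. These rows of $\mathbf D/m$ therefore converge in probability to those of $\mathbf H$. Finally, the remainder in $\mathbf b(\boldsymbol\theta)-\mathbf b(\boldsymbol\theta^o)-\mathbf D\mathbf h$ is $O(M_3/m)=O_p(\sqrt m)$ in the $e$ rows, and $O(M_2/m)=O_p(\log m)$ in the $w$ rows. ∎

**Joint limit.** Set
$$\mathbf X_m=\frac1{\sqrt m}\sum_{\rm far}\mathbf P\boldsymbol\psi_i,\qquad\mathbf Y_m=-\frac{\boldsymbol\Gamma^{-1}\boldsymbol\Xi_m}{(1+\chi)\sigma^2\sqrt{m\log m}}.$$
By the Cauchy-Schwarz inequality, $\sqrt m\,\mathbb E[\|\boldsymbol\psi\|;\text{near}]\to0$. Hence $\mathbb E\mathbf X_m\to\mathbf 0$ and $\sqrt m(\mathbf e^{(0)}-\mathbf e^o)=\mathbf X_m+o_p(1)$. By (12), $\operatorname{cov}\mathbf Y_m\to(1+\chi)^{-2}\boldsymbol\Gamma^{-1}$. The fourth moments of the summands of $\mathbf Y_m$ add up to $O((\log m)^{-2})$.

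To bound the cross-covariance, split it at $\rho=s$. The part with $\rho>s$ tends to zero for fixed $s$. The part with $\rho\le s$ is at most $C(\mathbb E[\|\boldsymbol\psi\|^2;\rho\le s])^{1/2}$, which tends to zero with $s$. Lindeberg's theorem gives $(\mathbf X_m,\mathbf Y_m)\Rightarrow(\mathbf X,\mathbf Y)$ with independent components.

**The recursion.** Write $(\bar{\mathbf e}_j,\bar{\mathbf w}_j)=\sqrt m(\boldsymbol\theta^{(j)}-\boldsymbol\theta^o)$. By Lemma 3, with probability tending to one, $\mathbf N$ is invertible throughout $\Theta_m$. Solving by the Schur complement shows that, whenever $\boldsymbol\theta^{(j)}\in\Theta_m$,
$$\bar{\mathbf e}_{j+1}=\bar{\mathbf e}_j+\frac{\mathbf Y_m+o_p(1)}{\sqrt{\log m}},\tag{14}$$
$$\bar{\mathbf w}_{j+1}=(\mathbf H_{ww}+\boldsymbol\Omega)^{-1}(\boldsymbol\Omega\bar{\mathbf w}_j-\mathbf H_{we}\bar{\mathbf e}_j-\mathbf U_m)+o_p(1).\tag{15}$$
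The errors are uniform in $j$, and they absorb the term $O(\|\boldsymbol\Delta\|^2)$. The matrix $(\mathbf H_{ww}+\boldsymbol\Omega)^{-1}\boldsymbol\Omega$ is a strict contraction in the norm defined by $\mathbf H_{ww}+\boldsymbol\Omega$.

**The iterates remain in $\Theta_m$.** Let $\zeta>0$. Choose $K_0$ so that $\bar{\mathbf e}_0$, $\bar{\mathbf w}_0$, $\mathbf Y_m$ and $\mathbf U_m$ all have norm at most $K_0$ with probability at least $1-\zeta-o(1)$. Their limit laws do not depend on $K$ or $a$, so neither does $K_0$.

Work on this event, excluding a further event of probability $o(1)$. Consider the indices $j\le n_m$ up to and including the first exit from $\Theta_m$. For these, (14), (15) and the contraction give $\|(\bar{\mathbf e}_j,\bar{\mathbf w}_j)\|\le C_\tau(K_0+1)$, where $C_\tau$ does not depend on $K$ or $a$. Fix $K$ larger than this bound. By (14), these $\bar{\mathbf e}_j$ also lie within $o_p(1)$ of the segment
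$$\mathcal S_m=\{\mathbf X_m+s\mathbf Y_m:\ 0\le s\le\tau\}.$$

An exit can now occur only by approaching a near feature. If feature $i$ is near, then $\mathcal S_m$ equals the segment computed with index $i$ deleted. The latter segment is independent of $\mathbf y_i$. The density of $\mathbf y_i$ is bounded near $\mathbf e^o$, so
$$\Pr\big(i\text{ is near and }\operatorname{dist}(\sqrt m\,\mathbf x_i,\mathcal S_m)\le2a\big)\le CaK/m.$$
Sum over $i$, and choose $a$ with $CaK<\zeta$. With probability at least $1-2\zeta-o(1)$, no exit occurs by step $n_m$.

Since $\zeta$ is arbitrary, the iterates are well defined with probability tending to one, and they are $\sqrt m$-consistent. Summing (14) gives $\bar{\mathbf e}_{n_m}-\bar{\mathbf e}_0=\tau\mathbf Y_m+o_p(1)$, which proves the joint limit. Taking $j=0$ in (14) gives the one-step statement. ∎

## Appendix F: Proof of Theorem 5

Define $\mathbf F(\boldsymbol\theta,s)=T(\|\mathbf y-\mathbf e\|/s)\,r\nabla r$. The taper vanishes near the singularity. Hence $\mathbf F$ is smooth near $(\boldsymbol\theta^o,\sigma)$, and its derivatives up to order two are bounded by $CB$. Its conditional mean given $(\mathbf y,k)$ is $T(\|\mathbf y-\mathbf e\|/s)\,\mu\nabla\mu$.

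Since $\mu(\boldsymbol\theta^o)=0$, at $(\boldsymbol\theta^o,\sigma)$ we have
$$\mathbb E\mathbf F=\mathbf 0,\qquad \mathbb E\,\partial_{\boldsymbol\theta}\mathbf F=\mathbf H_\omega,\qquad \mathbb E\,\partial_s\mathbf F=\mathbf 0.$$
By Lemma 1 and Taylor's formula, the weighted vector in Algorithm 1 satisfies
$$\frac{\mathbf b}m=\frac1m\sum_iT(\rho_i/\sigma)\,\xi_i(\mathbf g_i+\eta_i\mathbf q_i^o)+\mathbf H_\omega(\hat{\boldsymbol\theta}^{\rm BE}_m-\boldsymbol\theta^o)+o_p(m^{-1/2}).$$
The summands of the weighted matrix are smooth in the same way. By (3),
$$\frac{\mathbf N}m=\mathbb E\big[\omega(\mathbf g\mathbf g^\top+\sigma^2\mathbf q^o\mathbf q^{o\top}-\sigma^2\mathbf q^o\mathbf q^{o\top})\big]+o_p(1)=\mathbf H_\omega+o_p(1).$$
The initial error thus cancels in $\tilde{\boldsymbol\theta}_m$, and the central limit theorem gives the covariance $\boldsymbol\Sigma$.

Finally, $\|\mathbf g\|\le C$ and $\|\mathbf q^o\|\le C/\rho$, with $C$ independent of $\sigma$. Both $\mathbf H_\omega$ and $\mathbb E[\omega^2\mathbf g\mathbf g^\top]$ differ from $\mathbf H$ by at most $C\Pr(\rho<2\sigma)\le4CV(\sigma)$. Moreover,
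$$\sigma^2\,\mathbb E[\omega^2\|\mathbf q^o\|^2]\le C\,\mathbb E[\sigma^2\rho^{-2};\rho>\sigma]\le CV(\sigma).$$
By Assumption 2 and dominated convergence, $V(\sigma)\to0$. Hence $\mathbf H_\omega$ is invertible for small $\sigma$, and $\boldsymbol\Sigma/\sigma^2=\mathbf H^{-1}+O(V(\sigma))$. ∎
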